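# When one branch takes all: the narrow width limit of gradient flow in parallel branching neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Sompolinsky (2025) found that Bayesian branching networks have a narrow width limit, reached when the width $N$ is much smaller than the sample size $P$. In it, each student branch recovers the norm of its teacher branch, a property called equipartition. We prove that training by gradient flow also has a narrow width limit, and that it is a different one. We treat linear and nonlinear branches with centered activations, both layers trained from standard Gaussian initialization, input dimension at least proportional to $P$, and all widths $P^{c}\le N\ll P$. Training first erases every readout. After a plateau of length proportional to $\log(P/N)$, the branch whose tangent kernel is best aligned with the labels grows back, and the others stay at zero. We obtain the trajectory, the surviving readout norm, the bias and the variance. For one linear branch, the last three coincide with the Bayesian formulas. For several branches equipartition fails, and narrowing can lower or raise the bias by an arbitrarily large factor. In a residual MLP, gradient flow can switch off the linear branch even when the teacher is purely linear.

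## 1 Introduction

Zhang and Sompolinsky (2025) argued that a Bayesian network made of parallel branches can benefit from being narrow. As $\alpha=P/N$ grows, the data rather than the prior set the strength of each branch, and the bias falls. They proposed the posterior as a model for ensembles of networks trained by gradient descent, and asked whether the effect survives other ways of training. The infinite width theory of gradient descent cannot decide this, because it concerns the opposite regime. We solve gradient flow at $\alpha\to\infty$ in their parametrization. The ratio $\alpha$ now plays a dynamical role: it is the speed of the readout relative to the hidden layer.

**Contributions:**

1. We prove that gradient flow on a narrow branching network, linear or not, is tracked by an explicit equation involving a single branch, and we find its endpoint (Theorem 1). The case of one branch describes ordinary two-layer networks of sublinear width.
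2. We compute the bias and variance over initializations (Corollary 2), and show that equipartition is replaced by a winner-take-all law (Corollary 3).
3. We find the exact boundary between "narrower is better" and "narrower is worse" for independent linear branches. We also show that a residual MLP can select the wrong branch (Proposition 4).

## 2 Related works

**Bayesian kernel renormalization:** Li and Sompolinsky (2021) solved Bayesian linear networks at finite $\alpha$ and compared them numerically with gradient descent. Zhang and Sompolinsky (2025) introduced one order parameter per branch and the narrow width limit. We use their formulas only for comparison.

**Gradient descent at large width:** As $N\to\infty$ with $P$ fixed, training is kernel regression (Jacot et al., 2018; Lee et al., 2019). Oymak and Soltanolkotabi (2020) prove convergence with a frozen readout when $NN_0\gtrsim P^2$, where $N_0$ is the input dimension. For $P\asymp N_0$ this requires $N\gtrsim P$. Montanari and Zhong (2022) reach $NN_0\gg P$ for the linearized model. Dynamical mean field theory has been applied to linear networks (Bordelon and Pehlevan, 2025) and to nonlinear networks in a scaling with a much slower readout (Montanari and Urbani, 2025). We know of no earlier theorem that identifies the trained nonlinear predictor in our regime.

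**Fast readouts:** The closest mechanism is due to Kunin et al. (2024), who build on Azulay et al. (2021). For a single linear neuron with an unbalanced initialization, they find a fast collapse of the readout followed by slow alignment. Our reduced equation is a kernel version of their slow phase. Eliminating a fast linear layer goes back to Golub and Pereyra (1973), and was used for shallow networks by Marion and Berthier (2023). Rank-one changes of the features also arise after one large gradient step (Ba et al., 2022). Our main task is to show that a growing number of nonlinear neurons follow this one equation through an unstable plateau of diverging length.

**Competition between pathways:** Races between pathways are known for linear and gated linear networks with small or deliberately unbalanced initial weights (Saxe et al., 2022; Shi et al., 2022; Jarvis et al., 2025). Large step sizes can undo them (Kim and Lee, 2026). Here the initialization is standard, and the race is caused by narrowness.

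## 3 Gradient flow in branching networks

### 3.1 Parallel branching architecture

There are $n$ nodes, of which $P$ are used for training. Let $Q$ be the diagonal projection of $\mathbb R^n$ onto the training nodes, and let $y\in\mathbb R^n$ hold the labels. Branch $l\in\{1,\dots,L\}$ has inputs $X_l\in\mathbb R^{n\times N_0}$ and activation $\phi_l$. The output is

$$
f=\sum_{l=1}^L\frac1{\sqrt N}\,\phi_l(X_lW_l)\,a_l,\qquad W_l\in\mathbb R^{N_0\times N},\quad a_l\in\mathbb R^N .\tag{1}
$$

The usual factors $N_0^{-1/2}$ and $L^{-1/2}$ are absorbed into $X_l$ and $\phi_l$. In a branching graph convolutional network, $X_l$ is the row-normalized matrix $A^{l-1}X$. In a residual MLP, a linear and a nonlinear branch share their inputs.

### 3.2 Node regression by gradient flow

All weights start as independent $\mathcal N(0,\sigma^2)$ variables and follow the gradient flow of $\frac12\|Q(y-f)\|^2$. At a kink, $\phi_l'$ may take any value between its one-sided limits. Our results hold for every resulting absolutely continuous trajectory.

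Index neurons by $j$, and let $X,\phi$ be those of the branch containing $j$. Put $z_j=Xw_j(0)$ and

$$
Y=\frac{Qy}{\sqrt P},\qquad b_j=\frac{a_j}{\sqrt N},\qquad v_j=\frac{w_j-w_j(0)}{\sqrt P},
$$

$$
\Psi_j(v)=\frac{\phi(z_j+\sqrt PXv)}{\sqrt P},\qquad D_j(v)=\operatorname{diag}\phi'(z_j+\sqrt PXv).
$$

Let $V=(v_j)$, with its Euclidean norm. All matrix norms are operator norms. Let $\Psi=\Psi(V)$ have columns $\Psi_j(v_j)$, and put $\Phi=Q\Psi$ and $\Psi_0=\Psi(0)$. Then $f/\sqrt P=\Psi b$. With $R=Y-\Phi b$, the flow is

$$
\dot b=\alpha\,\Phi^TR,\qquad \dot v_j=b_jX^TD_j(v_j)R,\tag{2}
$$

$$
\frac{d}{dt}\frac{\|R\|^2}2=-\alpha\|\Phi^TR\|^2-\|\dot V\|^2 .\tag{3}
$$

Kinks do not affect (3), since an absolutely continuous function has zero derivative almost everywhere on its zero set.

### 3.3 Kernels and order parameters

The order parameters are the readout norms $u_l=\|a_l\|^2/N=\|b_l\|^2$. With $G_l=X_lX_l^T$, $z\sim\mathcal N(0,\sigma^2G_l)$ and $Z\sim\mathcal N(0,1)$, define

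$$
K_l=\mathbb E\,\phi_l(z)\phi_l(z)^T,\qquad \Theta_l=G_l\circ\mathbb E\,\phi_l'(z)\phi_l'(z)^T,\qquad \kappa_l=\mathbb E\,\phi_l(\sigma Z)^2 .
$$

Thus $K_l$ is the Gaussian process kernel and $\Theta_l$ is the tangent kernel of the hidden layer. The *alignment* of branch $l$ is

$$
\lambda_l=Y^T\Theta_lY/\kappa_l .
$$

Number the branches so that $\lambda_1$ is largest. Put $S=Q\Theta_1Q$, with pseudoinverse $S^+$.

### 3.4 Working regime

We let $P\to\infty$ with $L,\sigma,\phi_l$ fixed. The data are deterministic, and $c,C$ denote positive constants.

- **(A1) Width.** $N\ge P^c$ and $\alpha=P/N\to\infty$, arbitrarily slowly.
- **(A2) Inputs.** $n\le CP$, the rows of $X_l$ have unit norm, and $\|G_l\|\le C$.
- **(A3) Activations.** $\phi_l$ is continuous and not identically zero. Its derivative is bounded, and is Lipschitz on each of $(-\infty,0)$ and $(0,\infty)$. Also $\mathbb E\,\phi_l(\sigma Z)=0$.
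- **(A4) Unique winner.** $\lambda_1\ge c$, and $\lambda_1-\lambda_l\ge c$ for $l\ge2$. The nonzero eigenvalues of $S$ are at least $c$.
- **(A5) Spread labels.** $\sum_\mu y_\mu^4\le CP$. For each fixed $k\ge0$, the entries of $S^kQy$ and $G_1S^kQy$ are at most $P^{o(1)}$ in absolute value.

Assumption (A3) covers linear, tanh, and centered ReLU or leaky ReLU branches. Assumption (A5) holds automatically for a wide teacher (Section 4.3).

Let $\gamma_{lk}$ be the coefficients of $\phi_l(\sigma\,\cdot)$ in the orthonormal Hermite basis. Then

$$
K_l=\sum_{k\ge1}\gamma_{lk}^2G_l^{\circ k},\qquad \sigma^2\Theta_l=\sum_{k\ge1}k\gamma_{lk}^2G_l^{\circ k}.\tag{4}
$$

Schur's product theorem gives $0\preceq G_l^{\circ k}\preceq\|G_l\|I$. Hence $K_l\preceq\sigma^2\Theta_l\preceq CI$.

## 4 The narrow width limit

### 4.1 Selection of one branch: the winner-take-all theorem

Let $m_j=\langle\Psi_j(0),Y\rangle$ for neurons of branch 1, and $m_j=0$ otherwise. Put $\hat m=m/\|m\|$ and $\xi=\Psi_0\hat m$. The *reduced flow* for $h\in\mathbb R^n$ is

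$$
\dot h=s\,\Theta_1(Y-sQh),\qquad s=\frac{\langle h,Y\rangle}{\|Qh\|^2},\qquad h(0)=\xi .\tag{5}
$$

Define

$$
t_*=\frac{\log\alpha}{2\lambda_1},\qquad H=\Theta_1S^+,\qquad u_*=\frac{y^TS^+y}{\operatorname{Tr}(S^+K_1)} .
$$

The vector $Hy$ is the kernel regression predictor with kernel $\Theta_1$.

**Theorem 1 (winner-take-all).** *Assume (A1)–(A5). The following limits hold in probability over the initialization.*

**(a) Erasure.** *At times $t$ with $\alpha t\to\infty$ and $t_*-t\to\infty$, every $u_l\to0$ and $\|f\|^2/P\to0$.*

**(b) Regrowth.** *For each fixed $T$, uniformly on $[t_*/2,\,t_*+T]$,*

$$
|u_1-s^2|+\sum_{l\ge2}u_l+\big\|f/\sqrt P-sh\big\|\to0 .
$$

**(c) Endpoint.** *There is a sequence $T_P\to\infty$ such that, at times with $t-t_*\to\infty$ and $t\le t_*+T_P$,*

$$
u_1-u_*\to0,\qquad u_l\to0\ \ (l\ge2),\qquad \Big\|\frac{f-Hy}{\sqrt P}-\sqrt{u_*}\,(I-H)\xi\Big\|\to0 .
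$$

*If $S$ has rank $P$, the training error per sample tends to zero at these times.*

**(d) Permanence.** *Suppose also that $\inf\phi_1'>0$ and $QG_1Q\succeq cQ$. Then, with probability tending to one, the flow converges to zero loss, and (c) holds with $T_P=\infty$, including at $t=\infty$.*

*Proof.* Step 1 solves (5), using the initialization estimates of Lemma 5. Step 2 transfers the solution to the network, using Proposition 8. Both auxiliary results are proved in Appendix A.

*Step 1: the reduced flow.* Put $g=Qh$, $\bar R=Y-sg$ and $\omega(t)=\int_0^ts\bar R$. Then

$$
h=\xi+\Theta_1\omega,\qquad g=Q\xi+S\omega,\qquad\langle g,\bar R\rangle=0 .
$$

Let $\Pi$ project onto the range of $S$. Since $K_1\preceq\sigma^2\Theta_1$, the vector $Q\xi$ lies in this range almost surely, and so does $g$. Therefore $\frac d{dt}\,g^TS^+g=2s\langle g,\bar R\rangle=0$. By Lemma 5(i),

$$
g^TS^+g=\xi^TS^+\xi=\frac{\operatorname{Tr}(S^+K_1)}P+O(\alpha^{-1/2}),\qquad\|g(0)\|^2=\kappa_1+O(\alpha^{-1/2}).\tag{6}
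$$

With (A4), this gives $\|g\|\asymp1$ at all times, so the flow exists globally. It also gives $u_*\asymp1$.

A null vector of $S$ in the range of $Q$ is a null vector of $\Theta_1$, because $\Theta_1\succeq0$. Hence $HS\omega=\Theta_1\omega$, and

$$
h=Hg+(I-H)\xi .\tag{7}
$$

Let $\chi=s\|g\|$. Differentiating gives

$$
\dot\chi=\Lambda\chi,\qquad\Lambda=\bar R^TS\bar R/\|g\|^2\ge0 .
$$

By Lemma 5(ii), $\chi(0)=\|m\|/\|g(0)\|\asymp\alpha^{-1/2}$. So $\chi$ is positive and nondecreasing, and $\chi=\|\bar R-Y\|\le\|Y\|$.

Since $Y^TSY=\kappa_1\lambda_1$, there is a constant $\chi_0>0$ such that $\Lambda\ge c$ until the time $t_0$ at which $\chi=\chi_0$. Thus $t_0\le C\log\alpha$, and on $[0,t_0]$ we have $\int_0^t\chi\le C\chi$ and $\|\omega\|\le C\chi$. It follows that $\Lambda=\lambda_1+O(\chi+\alpha^{-1/2})$ there, and this error has bounded integral. With

$$
q(t)=e^{\lambda_1(t-t_*)}=\alpha^{-1/2}e^{\lambda_1t},
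$$

we obtain $\chi\asymp q$ on $[0,t_0]$, and hence $|t_0-t_*|\le C$. After $t_0$ we have $s\asymp1$. Consequently

$$
s+\int_0^ts+\|\omega\|+\|\bar R-Y\|\le C_T\,q\qquad(0\le t\le t_*+T).\tag{8}
$$

The vector $(I-\Pi)\bar R$ is constant, and $\|\bar R\|^2=\|Y\|^2-\chi^2$. So after $t_0$,

$$
\frac d{dt}\|\Pi\bar R\|^2=-2s^2\bar R^TS\bar R\le-c\|\Pi\bar R\|^2 .
$$

Thus $sg=\Pi Y-\Pi\bar R$ converges exponentially to $\Pi Y$. Multiply the first identity of (6) by $s^2$, and multiply (7) by $s$. For $t\ge t_*$ this yields

$$
|s^2-u_*|+\big\|sh-HY-\sqrt{u_*}(I-H)\xi\big\|\le Ce^{-c(t-t_*)}+C\alpha^{-1/2}.\tag{9}
$$

*Step 2: the network.* The first assertion of Proposition 8 gives (a). Its second assertion says that, uniformly on $[t_*/2,t_*+T]$,

$$
b=s\hat m+o(1),\qquad\Psi(V)=\hat\Psi+o(1),\qquad\hat\Psi:=\Psi_0(I-\hat m\hat m^T)+h\hat m^T .\tag{10}
$$

This gives (b). A diagonal argument lets $T=T_P$ grow slowly, and (9) then gives (c). If $S$ has rank $P$, then $QH=Q$, so the training error vanishes.

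*Step 3: all later times.* Under the hypotheses of (d), $S\succeq cQ$. Fix a large $T$ and let $t_1=t_*+T$. By (7), (9), (10) and Lemma 7(ii), with probability tending to one we have $\|R(t_1)\|\le Ce^{-cT}$ and, at time $t_1$,

$$
u_1\ge c,\qquad\|b\|+\|\Psi\|\le C,\qquad\sigma_{\min}(\Phi)\ge c .
$$

These constants do not depend on $T$. As long as the three bounds hold up to a factor of two, (2) and the hypotheses of (d) give $c\|R\|\le\|\dot V\|\le C\|R\|$. By (3), $R$ then decays exponentially, so $V$ moves by at most $C\|R(t_1)\|$. The same holds for $\Psi$, and for $b=\Phi^+(Y-R)$.

For large $T$ the relaxed bounds therefore never fail. The flow converges to zero loss, and $b$ and $f/\sqrt P$ stay within $Ce^{-cT}$ of their values at $t_1$. Letting $T\to\infty$ proves (d). ∎

### 4.2 Predictor statistics and generalization

**Corollary 2.** *Assume also that $n-P\ge cP$. Average the outputs of a fixed number $J$ of independently initialized networks, at a time covered by Theorem 1(c) or (d). The mean squared error on the test nodes is $\mathrm{Bias}+\mathrm{Variance}/J+o(1)$ in probability, where*

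$$
\mathrm{Bias}=\frac{\|(I-Q)(y-Hy)\|^2}{n-P},\qquad\mathrm{Variance}=\frac{u_*\operatorname{Tr}\big[(I-Q)(I-H)K_1(I-H)^T\big]}{n-P}.
$$

*Proof.* Insert (c) and expand the square. Lemma 5(i), with $M=(I-H)^T(I-Q)(I-H)$, evaluates each term $\xi^TM\xi$. That lemma is an operator norm bound, so the dependence of $\hat m$ on $\Psi_0$ is harmless. Its bound on $\Psi_0^Tp$ removes the terms linear in $\xi$. After conditioning on one network, it also removes the cross terms between networks. ∎

For one linear branch with $S$ of rank $P$, we get $u_*=y^T(QK_1Q)^+y/P$. This solves the narrow width saddle point equation of Zhang and Sompolinsky, and Corollary 2 reproduces their bias and variance. In this case the Bayesian formulas describe gradient flow exactly.

For several linear branches, $(u_*,0,\dots,0)$ still solves their narrow width equations $r_l=\mathrm{Tr}_l$, because both sides vanish when $u_l=0$. Gradient flow selects this boundary solution.

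### 4.3 Student-teacher task: failure of equipartition

An infinitely wide teacher with hidden variance $\sigma^2$ and readout variances $\beta_l^2$ produces labels $y\sim\mathcal N(0,\Sigma)$, where $\Sigma=\sum_l\beta_l^2K_l$. Equipartition is the prediction $u_l=\beta_l^2$.

**Corollary 3.** *For these labels, assume (A1)–(A4) with $\lambda_l$ replaced by $\operatorname{Tr}(Q\Theta_lQ\Sigma)/(P\kappa_l)$. Then Theorem 1 applies, and at the endpoint*

$$
u_1=\beta_1^2+\sum_{l\ge2}\beta_l^2\,\frac{\operatorname{Tr}(S^+K_l)}{\operatorname{Tr}(S^+K_1)}+o(1),\qquad u_l=o(1)\quad(l\ge2).
$$

*In particular, equipartition fails whenever the teacher uses two or more branches.*

*Proof.* Since $\|\Sigma\|\le C$, the entries in (A5) are Gaussian with bounded variance. Also $\|y\|_4$ is a $C$-Lipschitz function of a standard Gaussian vector, with mean $O(P^{1/4})$. So (A5) holds almost surely for large $P$. By the Hanson–Wright inequality, $y^TMy=\operatorname{Tr}(M\Sigma)+o(P)$ almost surely for each bounded deterministic sequence $M$. Apply Theorem 1 conditionally on $y$. ∎

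The three limits compare as follows.

| Limit | Readout norms | Kernel of the mean predictor |
|---|---|---|
| Gradient flow, $N\to\infty$ first | $u_l=\sigma^2$ | $\sum_l(K_l+\sigma^2\Theta_l)$ |
| Bayesian, narrow (equipartition) | $u_l=\beta_l^2$ | $\sum_l\beta_l^2K_l$ |
| Gradient flow, narrow | $(u_*,0,\dots,0)$ | $\Theta_1$ |

## 5 When narrower is better

The equipartition predictor is the conditional mean of the test labels. Its expected bias therefore cannot exceed that of a wide network. Gradient flow has no such guarantee.

**Proposition 4.** *Assume (A1). Let input rows be independent and uniform on the unit sphere, with $P/N_0\to\rho>0$ and $n-P\asymp P$. Take $\sigma=1$ and teacher labels as in Section 4.3.*

**(a) Independent linear branches.** *Let $L\ge2$, $\phi_l(z)=z$ and $\rho<1$, with independent matrices $X_l$. Let $\sum_l\beta_l^2=1$, with $\beta_1^2$ strictly largest. Then all of Theorem 1 applies, with branch 1 as the winner. Averaged over the data, the narrow and the infinite width bias satisfy*

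$$
\mathrm{Bias}_{\rm narrow}\to\beta_1^2(1-\rho)+\frac{1-\beta_1^2}{1-\rho},\qquad\mathrm{Bias}_{\rm wide}\to1-\frac\rho L .
$$

*The narrow limit has the smaller bias if and only if*

$$
1-\beta_1^2<\Big(1-\frac1L\Big)\frac{1-\rho}{2-\rho}.
$$

**(b) Residual MLP.** *Let a linear branch and a centered ReLU branch share their inputs. If $\rho<2/(\pi-2)\approx1.75$, then Theorem 1(a)–(c) applies with the ReLU branch as the winner, and $S$ has rank $P$. This holds for every nonzero teacher, including a purely linear one.*

The proof is in Appendix B. In (a), as $\rho\uparrow1$, the ratio of narrow to wide bias tends to $0$ if $\beta_1^2=1$, and to $\infty$ otherwise. The residual MLP student-teacher experiment of Zhang and Sompolinsky has $\rho=1.25$, which lies in the range of (b).

## 6 Discussion

At narrow width, a least squares fit on $LN\ll P$ random features explains almost none of the labels. A fast readout therefore falls almost to zero. The network reaches a state of small readouts by itself, and the branches then race to leave it. The hidden weights move by $O(\sqrt P)$, a vanishing fraction of their norm. Training is nevertheless far from linear, because the readouts change by order one.

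Two features of the Bayesian narrow limit survive. The symmetry between branches is broken. For linear and centered ReLU branches, $\sigma^2u_*$, the bias and the variance are also independent of $\sigma$. However, the readout norms of a trained network do not measure the importance of the branches in the data, as Proposition 4(b) shows.

**Limitations:** Assumption (A2) forces $N_0\gtrsim P$ and excludes diverging eigenvalues of the Gram matrices. We do not treat uncentered activations, ties in alignment, bounded width or large step sizes. Permanence is proved only under the hypotheses of Theorem 1(d). Otherwise we control the flow until time $t_*+T_P$, which suffices to fit the data when $S$ has rank $P$. For smaller rank we expect other branches to emerge later, but we have not proved this. The results are asymptotic, and convergence in $\alpha$ may be slow when two alignments are close.

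## 7 Conclusion

Gradient flow has an explicit narrow width limit, for nonlinear as well as linear branches. It keeps one branch and performs regression with that branch's hidden-layer tangent kernel. It agrees with the Bayesian limit for one linear branch and violates equipartition for several. For independent linear branches, narrowing lowers the bias exactly when one branch carries enough of the task.

## A Details on the theory

### A.1 Summary of notations

"With high probability" means with probability tending to one. The symbol $o(1)$ denotes convergence to zero in probability, uniformly over the times considered.

We write $U\prec U'$ if, for all $\epsilon,D>0$, we have $U\le P^\epsilon U'$ with probability at least $1-P^{-D}$ for large $P$. Such bounds survive unions over polynomially many indices. A vector $x$ is *flat* if $\|x\|_\infty\prec P^{-1/2}$.

For neuron $j$ in branch $l$, put $D_j=D_j(0)$ and $\Gamma_j=D_jG_lD_j$, so that $\mathbb E\,\Gamma_j=\Theta_l$. We often use

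$$
\Psi_j(v')-\Psi_j(v)=\int_0^1D_j\big(v+\tau(v'-v)\big)X(v'-v)\,d\tau .\tag{11}
$$

In particular $\|\Psi(V')-\Psi(V)\|\le C\|V'-V\|$.

Besides standard concentration inequalities (Vershynin, 2018), we use the following case of a theorem of Chen, Dafnis and Paouris (2015). If $z\sim\mathcal N(0,\sigma^2G)$, where $G$ has unit diagonal, and $r=\|G\|$, then

$$
\mathbb E\prod_\mu F_\mu(z_\mu)\le\prod_\mu\big(\mathbb E\,F_\mu(z_\mu)^r\big)^{1/r}
$$

for all nonnegative measurable $F_\mu$. Together with Hoeffding's lemma, this gives, for bounded $F$ and deterministic $x$,

$$
\mathbb E\exp\sum_\mu x_\mu\big(F(z_\mu)-\mathbb EF(z_\mu)\big)\le\exp\big(\tfrac r2\|F\|_\infty^2\|x\|^2\big).\tag{12}
$$

### A.2 The initialization

**Lemma 5.**

*(i) For deterministic $M\succeq0$ and $p\in\mathbb R^n$ of bounded norm, with high probability,*

$$
\Big\|\Psi_0^TM\Psi_0-\bigoplus_l\frac{\operatorname{Tr}(MK_l)}PI_N\Big\|+\|\Psi_0^Tp\|\le C\alpha^{-1/2}.
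$$

*(ii) Put $\theta^2=Y^TK_1Y/\alpha$. Then $\theta\asymp\alpha^{-1/2}$, $\|m\|/\theta=1+o(1)$, and $\|\hat m\|_\infty\prec N^{-1/2}$.*

*(iii) For deterministic $p,x$ and any neuron $j$ in branch $l$,*

$$
\|G_lD_jx\|_\infty+\|\Theta_lx\|_\infty\prec\|G_lx\|_\infty+\|x\|_\infty,\qquad|p^T(\Gamma_j-\Theta_l)x|\prec P^{7/8}\|p\|_\infty\|x\|_\infty .
$$

*(iv) With high probability, simultaneously for all $j,v,x$,*

$$
\|(D_j(v)-D_j)x\|\le C\big(\|v\|^{1/6}+P^{-1/16}\big)P^{1/4}\|x\|_4 .
$$

*Proof.* (i) Fix a unit vector $x=(x_l)\in\mathbb R^{LN}$. The vector $\Psi_0x$ is centered, has covariance $\sum_l\|x_l\|^2K_l/P$, and is a $CP^{-1/2}$-Lipschitz function of the initial weights. By Gaussian concentration, outside an event of probability $10^{-LN}$, the norm $\|M^{1/2}\Psi_0x\|$ is within $C\sqrt{N/P}$ of its root mean square, and $|p^T\Psi_0x|\le C\sqrt{N/P}$. Take a union bound over a $1/4$-net of size $9^{LN}$.

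(ii) Truncating (4) gives $\sigma^2\Theta_1\preceq kK_1+\epsilon_kI$, where $\epsilon_k\to0$ as $k\to\infty$, uniformly in $P$. Since $\lambda_1\ge c$, it follows that $Y^TK_1Y\ge c$. In branch 1, the variables $\sqrt P\,m_j$ are independent, centered and uniformly subgaussian, with variance $Y^TK_1Y$. Bernstein's inequality and a union bound give the claims.

Before proving (iii) and (iv), apply (12) to indicator functions and take a union bound over dyadic $\eta$. Outside an event of superpolynomially small probability,

$$
\#\{\mu:|z_{j\mu}|\le\eta\}\le C\eta P\qquad\text{for all }j\text{ and all }\eta\ge P^{-1/4}.\tag{13}
$$

The expectation of this count obeys the same bound.

(iii) The matrix $\mathbb ED_j$ is a multiple of $I$. By (12), each entry of $G_l(D_j-\mathbb ED_j)x$ is subgaussian with scale $C\|x\|_\infty$. This bounds $G_lD_jx$. Taking expectations entrywise bounds $\Theta_lx=\mathbb E\,D_jG_lD_jx$.

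For the bilinear form, take $\eta=P^{-1/4}$ and modify $\phi_l'$ on $[-\eta,\eta]$ so that it is bounded and $C/\eta$-Lipschitz. By (13), this changes $p^T\Gamma_jx$ and its expectation by at most $C\eta^{1/2}P\|p\|_\infty\|x\|_\infty$. The modified form is Lipschitz in $w_j(0)$, with constant $C\eta^{-1}P^{1/2}\|p\|_\infty\|x\|_\infty$. Gaussian concentration gives the bound.

(iv) We may assume $\|v\|\le1$. Take $\eta=\max(\|v\|^{2/3},P^{-1/4})$. By (13) and Markov's inequality, at most $C\eta P$ coordinates have $|z_{j\mu}|\le\eta$ or $|\sqrt P(Xv)_\mu|\ge\eta$. On the remaining coordinates the preactivation keeps its sign, so $\phi'$ changes by at most $C\eta$. The fourth powers of the entries of $D_j(v)-D_j$ therefore sum to at most $C\eta P$. Apply Hölder's inequality. ∎

### A.3 The features change by a matrix of rank one

From now on $T\ge0$ is fixed, $0\le t\le t_*+T$, and constants may depend on $T$. We use the reduced flow as analyzed in Step 1 of Section 4.1. With $j$ ranging over branch 1, define four random seminorms:

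$$
\begin{aligned}
\mathcal N_1(x)&=\|(I-\hat m\hat m^T)\Psi_0^Tx\|,\\
\mathcal N_2(x)&=\max_j\sup_{\|v\|\le N^{-1/4}}\|(D_j(v)-D_j)x\|,\\
\mathcal N_3(x)&=\max_j\sup_{\|v\|\le N^{-1/4}}\|(D_j(v)-D_j)G_1D_jx\|,\\
\mathcal N_4(x)&=\big\|\text{matrix with columns }\hat m_j(\Gamma_j-\Theta_1)x\big\| .
\end{aligned}
$$

With high probability, each is at most $C\|x\|$ for all $x$.

**Lemma 6.** *Each of these seminorms is $o(1)$ at $\omega(t)$, $g(t)$ and $\bar R(t)$.*

*Proof.* Since $\dot\omega=sY-s^2Q\xi-s^2S\omega$,

$$
\omega(t)=\int_0^t\exp\Big(-S\int_{t'}^ts^2\Big)\big(s(t')Y-s(t')^2Q\xi\big)\,dt' .
$$

Expand the exponential and use (8). The vectors $\omega,g,\bar R$ are series in $S^kY$ and $S^kQ\xi$, with coefficients at most $C^{k+1}/k!$ in absolute value. The tails of these series are uniformly small. It thus suffices to treat $S^kY$ and $S^kQ\xi$ for each fixed $k$.

For $\mathcal N_1$, apply Lemma 5(i) with $p=S^kY$ and $M=S^kQ$.

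For the other seminorms, replace $\xi$ by the sum of independent vectors

$$
\xi'=\theta^{-1}\sum_j\big(m_j\Psi_j(0)-\mathbb E\,m_j\Psi_j(0)\big)=\frac{\|m\|}\theta\,\xi-\frac{K_1Y}{\alpha\theta}.
$$

This is allowed because $\|\xi-\xi'\|=o(1)$. Let $x$ be $S^kY$ or $S^kQ\xi'$. For a set $\mathcal J$ of at most two neurons, obtain $x^{\mathcal J}$ by omitting their terms from $\xi'$. If $x=S^kY$, put $x^{\mathcal J}=x$. Then $x^{\mathcal J}$ is independent of the neurons in $\mathcal J$, and

$$
\|x-x^{\mathcal J}\|\prec\theta^{-1}P^{-1/2}\asymp N^{-1/2}.
$$

Both $x^{\mathcal J}$ and $G_1x^{\mathcal J}$ are flat. For $S^kY$ this is (A5). For $S^kQ\xi'$, fix a deterministic $p$. The variables $m_j$ and $\langle p,\Psi_j(0)\rangle$ are subgaussian with scales $CP^{-1/2}$ and $C\|p\|P^{-1/2}$. By the Marcinkiewicz–Zygmund inequality, for every fixed $r\ge2$,

$$
\|\langle p,\xi'\rangle\|_{L^r}\le C_r\frac{\sqrt N\,\|p\|}{\theta P}\le C_r\frac{\|p\|}{\sqrt P},
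$$

and the same holds with terms omitted. Taking for $p$ the rows of $S^kQ$ and $G_1S^kQ$ proves flatness.

Lemma 5(iv) and $N\ge P^c$ now give $\mathcal N_2(x)=o(1)$. By Lemma 5(iii), applied conditionally, $G_1D_jx^{\{j\}}$ is flat. So Lemma 5(iv) also gives $\mathcal N_3(x)=o(1)$.

Finally put $U_j=(\Gamma_j-\Theta_1)x$. For $i\ne j$, take $\mathcal J=\{i,j\}$. By Lemma 5(iii), the vector $p=(\Gamma_i-\Theta_1)x^{\mathcal J}$ is flat. The pair $(p,x^{\mathcal J})$ is independent of neuron $j$, so the bilinear bound of that lemma gives

$$
|\langle U_i,U_j\rangle|\prec P^{-1/8}+N^{-1/2}.
$$

Split the Gram matrix of the columns $\hat m_jU_j$ into its diagonal and the rest, and bound the rest by its Frobenius norm. This gives

$$
\mathcal N_4(x)^2\le C\|\hat m\|_\infty^2\|x\|^2+\max_{i\ne j}|\langle U_i,U_j\rangle|=o(1).\qquad∎
$$

We now lift the reduced flow to the weights. Put $\bar b=s\hat m$. Put $\bar v_j=\hat m_jX_1^TD_j\omega$ in branch 1, and $\bar v_j=0$ elsewhere. Then

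$$
\dot{\bar v}_j=\bar b_jX^TD_j\bar R,\qquad\|\bar V\|\le Cq .\tag{14}
$$

Define

$$
\varepsilon(t)=q(t)^{1/12}+\alpha^{-1/2}+P^{-1/20}.
$$

Since $t_*\asymp\log\alpha$, we have $\int_0^{t_*+T}\varepsilon\le C$ and $\int_0^{t_*/2}\varepsilon\to0$.

Errors made on the plateau grow at the same rate as $q$, so we measure them relative to $q$. Call $\nu(t)\ge0$ *negligible* if

$$
\int\frac{\nu}{q}\,dt=o(1)\qquad\text{and}\qquad\sup_{t\ge t_*/2}\nu=o(1).
$$

We will use the following criterion:

$$
\nu\le C\varepsilon q\ \text{ and }\ \sup_t\nu=o(1)\quad\Longrightarrow\quad\nu\text{ is negligible}.\tag{15}
$$

To see this, fix $\eta>0$. The times with $q\le\eta$ contribute at most $C\eta^{1/12}+o(1)$ to the integral. The other times contribute at most $\sup\nu/(\lambda_1\eta)$. Now let $\eta\to0$.

**Lemma 7.** *Put $\bar\Phi=\Phi(\bar V)$ and $\varrho=\bar\Phi^T(Y-\bar\Phi\bar b)$, with branch blocks $\varrho_l$. Let $\hat\Psi$ be as in (10). With high probability:*

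*(i) $\|\Psi(\bar V)-\hat\Psi\|=o(1)$.*

*(ii) $\sigma_{\min}(Q\hat\Psi)\ge c$, with $c$ independent of $T$.*

*(iii) $\|\varrho_l\|\le C\alpha^{-1/2}\mathbf 1_{l\ge2}+\nu$ for a negligible $\nu$.*

*Proof.* (i) Note that $\hat\Psi=\Psi_0+\Theta_1\omega\,\hat m^T$. In branch 1, (11) gives

$$
\Psi_j(\bar v_j)-\Psi_j(0)=\hat m_j\Gamma_j\omega+\hat m_j\int_0^1\big(D_j(\tau\bar v_j)-D_j\big)G_1D_j\omega\,d\tau .\tag{16}
$$

Since $\|\bar v_j\|\le C|\hat m_j|\le N^{-1/4}$, the norm in (i) is at most $\mathcal N_4(\omega)+\mathcal N_3(\omega)$.

(ii) On $\hat m^\perp$, the matrix $Q\hat\Psi$ agrees with $Q\Psi_0$, whose Gram matrix is $\bigoplus_l\kappa_lI_N+o(1)$. It maps $\hat m$ to $g$, and $\|g\|\asymp1$. The cross terms are at most $\mathcal N_1(g)=o(1)$.

(iii) By (i) and $\langle g,\bar R\rangle=0$, we have $\|\varrho\|\le\mathcal N_1(\bar R)+o(1)=o(1)$. It remains to find the relative bound needed in (15). By (14) and Lemma 5(i),

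$$
\bar\Phi^T\bar\Phi\,\bar b=\kappa_1s\hat m+O(\varepsilon q).
$$

For $l\ge2$, block $l$ of $\bar\Phi^TY$ equals that of $\Psi_0^TY$, which is $O(\alpha^{-1/2})$. The remaining part of $\varrho_l$ is both $O(\varepsilon q)$ and $o(1)$, so it is negligible.

For $l=1$, put $\bar s=\int_0^ts$. By (8), $\omega=\bar sY+O(q^2)$. By Lemma 5(iii),

$$
Y^T\Gamma_jY=\kappa_l\lambda_l+O(P^{-1/10})\qquad\text{for every neuron }j\text{ of every branch }l.\tag{17}
$$

Pair (16) with $Y$, and apply Lemma 5(iv) using $P^{1/4}\|Y\|_4\le C$. Uniformly over branch 1,

$$
\langle\Psi_j(\bar v_j),Y\rangle=\hat m_j\big(\|m\|+\bar s\kappa_1\lambda_1+O(\varepsilon q)\big).
$$

On the other hand, $\|g\|^2=\kappa_1+O(\varepsilon)$, so

$$
\kappa_1s=\langle g,Y\rangle+O(\varepsilon q)=\|m\|+\bar s\kappa_1\lambda_1+O(\varepsilon q).
$$

The leading terms cancel. Hence $\|\varrho_1\|\le C\varepsilon q$, and (15) applies. ∎

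### A.4 Tracking the network through the plateau

**Proposition 8.** *With high probability, on $[0,t_*+T]$,*

$$
\|b\|\le C(e^{-c\alpha t}+\varepsilon),\qquad\|V\|+\|\Psi(V)\|\le C .
$$

*Moreover, (10) holds uniformly on $[t_*/2,t_*+T]$.*

*Proof.* Let $\Delta_l=\|V_l-\bar V_l\|$ and $\Delta=\sum_l\Delta_l$. Stop at time $t_*+T$, or earlier if $\Delta$ reaches $\epsilon_0q^{1/2}$. By Lemma 7(i) and (ii), we can choose the constant $\epsilon_0$ so that, until the stopping time,

$$
\|V\|\le Cq^{1/2},\qquad\|\Psi\|\le C,\qquad\sigma_{\min}(\Phi)\ge c .
$$

All estimates below are made before this time. The letter $\nu$ denotes a negligible function that may change from line to line.

*The readout is fast.* By (3), $\|R\|\le\|R(0)\|\le C$. Hence $b=\Phi^+(Y-R)$ and $\dot V$ are bounded. So the least squares readout $B=\Phi^+Y$ has bounded derivative. By (2), $d=b-B$ satisfies $\dot d=-\alpha\Phi^T\Phi\,d-\dot B$. Therefore

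$$
\|d\|\le Ce^{-c\alpha t}+C/\alpha .
$$

This is negligible, since $\int\|d\|/q\le C\alpha^{-1/2}$. Also $\|B\|\le C\|\Phi^TY\|\le C\varepsilon$. Thus

$$
\|b\|+\|R-Y\|\le C(\varepsilon+\|d\|).\tag{18}
$$

*The readout error.* By (17) and Lemma 5(iv), for $j$ in branch $l$ and $\|v\|\le Cq^{1/2}$,

$$
\|X_l^TD_j(v)Y\|\le\sqrt{\kappa_l\lambda_l}+C\varepsilon .\tag{19}
$$

Write

$$
B-\bar b=(\Phi^T\Phi)^{-1}\big[\varrho+(\Phi-\bar\Phi)^TY-(\Phi^T\Phi-\bar\Phi^T\bar\Phi)\bar b\big].
$$

The inverse equals $\bigoplus_l\kappa_l^{-1}I_N+O(\varepsilon)$. By (11) and (19), block $l$ of the second term in brackets has norm at most $(\sqrt{\kappa_l\lambda_l}+C\varepsilon)\Delta_l$. The third term is $O(q\Delta)$. The function $\varepsilon\alpha^{-1/2}$ is negligible by (15), since $\alpha^{-1/2}\le q$. Using Lemma 7(iii), we obtain

$$
\|b_l-\bar b_l\|\le\sqrt{\lambda_l/\kappa_l}\,\Delta_l+C\varepsilon\Delta+C\alpha^{-1/2}\mathbf 1_{l\ge2}+\nu .\tag{20}
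$$

*The hidden weight error.* Subtracting (14) from (2),

$$
\dot v_j-\dot{\bar v}_j=(b_j-\bar b_j)X^TD_j(v_j)R+\bar b_jX^TD_j(v_j)(R-\bar R)+\bar b_jX^T\big(D_j(v_j)-D_j\big)\bar R .
$$

We bound the three terms in turn.

By (18) and (19), block $l$ of the first term has norm at most $\|b_l-\bar b_l\|\big(\sqrt{\kappa_l\lambda_l}+C\varepsilon+C\|d\|\big)$. The contribution of $\|d\|$ is negligible, because $b-\bar b$ is bounded. By (20), this block is at most

$$
\lambda_l\Delta_l+C\varepsilon\Delta+C\alpha^{-1/2}\mathbf 1_{l\ge2}+\nu .
$$

The second term has norm at most $Cq\|R-\bar R\|$. Lemma 7(i) gives

$$
\|R-\bar R\|\le C\|b-\bar b\|+Cq\Delta+q\cdot o(1).
$$

By (20), (15) and $q\le C\varepsilon$, the second term is at most $C\varepsilon\Delta+\nu$.

The third term has norm at most $Cq\,\Omega$, where

$$
\Omega^2=\sum_j\hat m_j^2\,\|(D_j(v_j)-D_j)\bar R\|^2 .
$$

Replacing $\bar R$ by $Y$ and using (8) and Lemma 5(iv) gives $\Omega\le C\varepsilon$. Next, at most $CN^{1/2}$ neurons have $\|v_j\|>N^{-1/4}$. Their weights $\hat m_j^2$ sum to $o(1)$, by Lemma 5(ii). The other neurons contribute at most $\mathcal N_2(\bar R)^2=o(1)$. Hence $\Omega=o(1)$, and the third term is negligible by (15).

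Put $\hat\Delta_l=\Delta_l/q$ and $\hat\Delta=\Delta/q$. We have shown that, almost everywhere,

$$
\frac d{dt}\hat\Delta_l\le-(\lambda_1-\lambda_l)\hat\Delta_l+C\varepsilon\hat\Delta+Ce^{-\lambda_1t}\mathbf 1_{l\ge2}+\frac\nu q,\qquad\hat\Delta_l(0)=0 .\tag{21}
$$

*Closing the estimate.* Sum (21) over $l$. Since $\int\varepsilon\le C$, Grönwall's inequality gives $\hat\Delta\le C$. On $[0,t_*/2]$ we have $q\le\alpha^{-1/4}$, so $\Delta\le C\alpha^{-1/8}q^{1/2}$. The process therefore does not stop before $t_*/2$.

Now integrate (21) over $[0,t_*/2]$, where $\int\varepsilon\to0$. This gives $\hat\Delta_1(t_*/2)=o(1)$. For $l\ge2$, the gap in (A4) gives

$$
\hat\Delta_l(t_*/2)\le C\int_0^{t_*/2}e^{-c(t_*/2-t)}e^{-\lambda_1t}\,dt+o(1)=o(1).
$$

Restart Grönwall's inequality at $t_*/2$. The initial value and the integrated sources are now $o(1)$, so $\hat\Delta=o(1)$ from then on. With high probability the process thus runs until $t_*+T$.

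The first assertion follows from (18) and the bounds at the start of the proof. The second follows from (20), (11) and Lemma 7(i). ∎

## B Details on the examples

We prove Proposition 4. For spherical rows the following standard facts hold almost surely as $P\to\infty$:

- $\|G_l\|\le C$, and $QG_lQ\succeq cQ$ when $\rho<1$.
- The off-diagonal entries of $G_l$ are at most $P^{-1/2+o(1)}$ in absolute value.
- Over training pairs, $P^{-1}\sum_{\mu\ne\nu}(G_l)_{\mu\nu}^2\to\rho$.
- For independent inputs and $l\ne l'$, $P^{-1}\sum_{\mu\ne\nu}(G_l)_{\mu\nu}(G_{l'})_{\mu\nu}\to0$.

We condition on the inputs and use Corollary 3.

### B.1 Independent linear branches

Here $K_l=\Theta_l=G_l$, so $\lambda_l\to1+\rho\beta_l^2$. Branch 1 wins, and the hypotheses of Theorem 1(d) hold.

Write $y=\sum_lX_lw_l^*$ with $w_l^*\sim\mathcal N(0,\beta_l^2I)$. The predictor $Hy$ is the minimum norm interpolant on the features $X_1$. Given $X_1$ and $w_1^*$, the other branches contribute centered noise with covariance $(1-\beta_1^2)I$. A test row has covariance $I/N_0$. Hence

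$$
\mathbb E\,\mathrm{Bias}_{\rm narrow}=\beta_1^2\Big(1-\frac P{N_0}\Big)+(1-\beta_1^2)\Big(1+\frac{\mathbb E\operatorname{Tr}S^+}{N_0}\Big).
$$

For a training node $\mu$, the number $1/S^+_{\mu\mu}$ is the squared distance from its row to the span of the other training rows. Its law is $\mathrm{Beta}\big(\frac{N_0-P+1}2,\frac{P-1}2\big)$. Thus $\mathbb E\operatorname{Tr}S^+=P(N_0-2)/(N_0-P-1)$, which gives the narrow formula.

At infinite width the tangent kernel is $2\sum_lG_l$. The ensemble mean is then the minimum norm interpolant on the concatenated features (Lee et al., 2019). Its coefficient vector is the projection of $(w_1^*,\dots,w_L^*)$ onto the span of the training rows. By symmetry between the branches, each diagonal block of this projection has expected trace $P/L$. The expected bias is therefore

$$
\sum_l\beta_l^2\,\frac{N_0-P/L}{N_0}\to1-\frac\rho L .
$$

Comparing the two limits gives the stated boundary.

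### B.2 Residual MLP

By (4), $\Sigma=\sum_k\varsigma_kG^{\circ k}$ with $\varsigma_k\ge0$. Put $\varsigma=\sum_k\varsigma_k>0$ and $\vartheta=\varsigma_1/\varsigma\le1$. The facts above give, uniformly in $k,k'\ge1$,

$$
P^{-1}\operatorname{Tr}\big(QG^{\circ k}QG^{\circ k'}\big)\to1+\rho\,\mathbf 1_{k=k'=1}.
$$

Therefore

$$
\frac{\lambda_l}\varsigma\to\frac{\sum_kk\gamma_{lk}^2+\rho\vartheta\gamma_{l1}^2}{\kappa_l}.
$$

For the linear branch this limit is $1+\rho\vartheta$. For the centered ReLU, $\sum_kk\gamma_k^2=\frac12$, $\gamma_1^2=\frac14$ and $\kappa=\frac12-\frac1{2\pi}$. The ReLU limit is the larger one exactly when $\rho\vartheta<2/(\pi-2)$. If $\rho<2/(\pi-2)$, this holds for every teacher.

Finally, the fourth Hermite coefficient of the ReLU is nonzero, and

$$
\|G^{\circ4}-I\|\le n\max_{\mu\ne\nu}G_{\mu\nu}^4\to0 .
$$

By (4), $S\succeq cQ$. So (A4) holds and $S$ has rank $P$. ∎
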